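# Decoding Random Convolutional Codes Above the Cutoff Rate Using Lists of Error Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average effort per level of sequential decoding is unbounded above the cutoff rate $R_0$. This paper shows that, on the binary-input additive white Gaussian noise (AWGN) channel and the binary symmetric channel (BSC), this limit can be passed without changing the code. The ordering-free generalized Dijkstra's algorithm (GDA) lists the likely error patterns of a window ahead of the search. All paths that accumulate in a noise burst then leap across the window by matching syndromes against this one list. Let $\rho_0$ be the Pareto exponent and $E_{\rm sp}$ the sphere-packing exponent at rate $R$. If $\rho_0+E_{\rm sp}/(1-R)>1$, a random time-invariant convolutional code of memory $m$ and information length $L$ is decoded in $O(L+m)$ operations on average, an encoder step counting as one operation. The error probability is $O((L+m)2^{-\eta m})$ for some $\eta>0$. The condition holds on an interval of rates above $R_0$. On the AWGN channel at sufficiently high signal-to-noise ratio (SNR), it holds with $5.1$ times the Shannon redundancy, whereas $R_0$ requires an unbounded multiple. The threshold is exact for causal searches whose leaps are asymptotically no longer than those of the basic decoder. On the AWGN channel, longer leaps that ignore unreliable bits give a strictly weaker condition.

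## I. Introduction

The Jacobs–Berlekamp theorem [1] says that the effort of sequential decoding is heavy-tailed for every tree code. At a rate $R$ below the capacity $C$, the probability that $M$ computations do not suffice for the first $O(\log M)$ levels is at least
$$M^{-\rho_0-o(1)},\qquad\text{where }E_0(\rho_0)=\rho_0R, \tag{1}$$
and $E_0$ is Gallager's function [2]. The Pareto exponent $\rho_0$ equals one at the cutoff rate $R_0=E_0(1)$. Matching upper bounds are due to Savage [3], Falconer [4] and Jelinek [5], and Arıkan [6] derived the converse from a guessing inequality. The average effort per level can thus be bounded below $R_0$, even for time-invariant codes [7], and is unbounded above it.

Chen, Han, Hartmann and Wu [8] analyze two decoders side by side. One is the maximum-likelihood sequential decoding algorithm (MLSDA) [9] for convolutional codes. The other is the ordering-free, or simplified, version of the GDA [10] for block codes. The two use the same branch metric up to scale. On its first levels, however, the GDA merely lists error patterns by likelihood, which is why its bound in [8] involves only the length and dimension of the code. Such a list does not depend on an encoder state either, so one list could serve every path that a convolutional decoder holds. Can the block search carry the convolutional search across a noise burst in this way, and does the cutoff rate move as a result?

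The classical methods for exceeding $R_0$ add structure at the transmitter. They include hybrid coding [4], and the concatenation and channel splitting of Pinsker and Massey that led to polar codes [11]. On erasure channels, Gaussian elimination suffices [12]. Bidirectional search [13] lightens the tail of the effort for a terminated frame, but each direction still meets the bursts of a long frame. Tables have been used to remove short backward searches [14], and information-set decoding has been applied window by window in cryptanalysis [15]. The closest idea is Dumer's sort-and-match decoding of block codes, including its punctured form [16], [17]. Syndrome matching and the deletion of unreliable bits are borrowed from there, and the use of progressively looser discard thresholds goes back to Wozencraft [18]. I know of no earlier decoder for ordinary random convolutional codes on the AWGN channel or the BSC that, above $R_0$, has vanishing error probability and an average effort per level bounded independently of the memory.

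The idea of this work is as follows. A burst that makes $M$ paths more likely than the correct one has probability about $M^{-\rho_0}$. A decoder that is spending $M$ operations anyway can afford a list of $M$ error patterns for the next $(\log_2M)/(1-R)$ bits. That window contains $\log_2M$ parity checks, so each path matches about one pattern. The correct path is lost only if the list also misses the true pattern, which has probability about $M^{-E_{\rm sp}/(1-R)}$. Theorem 1 turns this into a decoder with linear average effort, over the ensemble of time-invariant codes, whenever
$$\rho_0+\frac{E_{\rm sp}}{1-R}>1. \tag{2}$$
Theorem 2 extends (1) to causal decoders that leap. It shows that the threshold in (2) is exact for leaps of this length, and that leaps of bounded length cannot move the cutoff rate.

Section II derives two probability bounds. Section III describes and analyzes the decoder, and Section IV proves the lower bound. Section V concludes the paper. The Appendix compares (2) with the condition $R<R_0$.

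Throughout, $c$ denotes a positive constant that may change between occurrences. It may depend on the channel, on $n$ and $k$, and on the fixed decoder parameters, but not on $L$ or $m$.

## II. Gallager's Function and Probability Bounds

The channel is either the AWGN channel with antipodal signaling and SNR $\gamma=E/N_0$, or the BSC with crossover probability $0<p<1/2$. For the transmitted bit $x_j$, let $\phi_j$ be the received log-likelihood ratio and $y_j=\mathbf 1\{\phi_j<0\}$ the hard decision.

The variables $\psi_j=(-1)^{x_j}\phi_j$ are i.i.d. and independent of the code and the message. On the AWGN channel they have mean $4\gamma$ and variance $8\gamma$. On both channels the value $-x$ is $e^{-x}$ times as likely as $x$. The *true error pattern* is $e_j=\mathbf 1\{\psi_j<0\}$. The *metric* of a binary pattern $h$ is that of the MLSDA, $\zeta(h)=\sum_jh_j|\phi_j|$.

For $\theta>0$, put
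$$Z_\theta(\psi)=\left(1+e^{-\psi/(1+\theta)}\right)^\theta,\qquad\text{so that}\qquad \mathbb E Z_\theta=2^{\theta-E_0(\theta)}.$$
The function $E_0$ is smooth, bounded and strictly concave, with $E_0(0)=0$ and $E_0'(0)=C$ [2, Sec. 5.6]. Fix $R=k/n$ with $0<R<C$. Then the equation in (1) has a unique positive root $\rho_0$, and
$$E_{\rm sp}\triangleq\max_{\theta>0}\,[E_0(\theta)-\theta R]>0.$$

Bits are grouped into *branches* of $n$ bits, with branch $t$ leading from level $t$ to level $t+1$. Given $\rho,\epsilon>0$, assign to a pattern $f$ on branch $t$ the increment
$$a_t(f)=\frac{\zeta(f)}{(1+\rho)\ln2}+\sum_{j\text{ in branch }t}\log_2\left(1+e^{-|\phi_j|/(1+\rho)}\right)-(n-k)+\epsilon .$$
This is the MLSDA branch metric, scaled and biased so that
$$\sum_{f\in\{0,1\}^n}2^{-a_t(f)-(n-k)}=2^{-\epsilon}. \tag{3}$$

**Lemma 1.** Let $0<\rho<\rho_0$, and let $\epsilon>0$ be sufficiently small. Let $A_d$ be a constant $A_0$ plus the increments of the true pattern over the first $d$ branches from a given level. Then, for every $B$ and $d$,
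$$\Pr\Big\{\sup_dA_d>B\Big\}\le2^{-\rho(B-A_0)},\qquad \Pr\{A_d>0\}\le2^{\rho A_0-\epsilon d}.$$

*Proof.* For the true pattern, $2^{\rho a_t}=2^{\rho\epsilon-\rho(n-k)}\prod_jZ_\rho(\psi_j)$. Its mean is $2^{\rho\epsilon-n[E_0(\rho)-\rho R]}$, which is at most $2^{-\epsilon}$ for small $\epsilon$. Hence $2^{\rho A_d+\epsilon d}$ is a nonnegative supermartingale. The two bounds follow from the maximal inequality and Markov's inequality. ∎

The second bound concerns a list of patterns. Call $(\theta,\mu,\xi)$ *admissible* if $\theta>\mu>0$, $\xi\ge0$ and
$$\mathbb E\big[Z_\theta(\psi)\mathbf 1\{|\psi|\ge\xi\}\big]+2^\mu\Pr\{|\psi|<\xi\}<2^{\mu(1-R)}. \tag{4}$$
Let $\kappa$ be the supremum of $\theta-\mu$ over admissible triples. For $\xi=0$, condition (4) reads
$$\theta-\mu<\frac{E_0(\theta)-\theta R}{1-R}.$$
The supremum over triples with $\xi=0$ is therefore $E_{\rm sp}/(1-R)$.

A bit is *reliable* if $|\phi_j|\ge\xi$. Fix integers $D\ge B\ge1$. The *window* from a given level is the shortest run of branches whose number $T$ and whose set $S$ of reliable bits satisfy
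$$|S|-kT\ge D.$$
Its *list* consists of the $2^B$ patterns on $S$ of least metric. Ties are broken using only the values $|\phi_j|$ and the positions.

**Lemma 2.** For an admissible triple and all sufficiently small $\epsilon>0$, independent of $B$ and $D$,
$$\Pr\{T>d\}\le2^{\mu D-\epsilon d},\qquad \Pr\{(e_j)_{j\in S}\text{ is not in the list}\}\le2^{\mu(D+n)-\theta B}.$$

*Proof.* Let $S_d$ be the set of reliable bits in the first $d$ branches, and put
$$X_d=2^{-\mu(|S_d|-kd)}\prod_{j\in S_d}Z_\theta(\psi_j).$$
This is a product of $d$ i.i.d. factors. If $\Lambda$ is the left side of (4), each factor has mean $2^{\mu k}(2^{-\mu}\Lambda)^n<1$. Choose $\epsilon$ so that this mean is at most $2^{-\epsilon}$. Since $Z_\theta\ge1$, the event $T>d$ implies $X_d\ge2^{-\mu D}$, which gives the first bound.

The number of patterns $h$ on $S$ whose metric is at most that of the true pattern is bounded by
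$$\sum_h\exp\left\{-\frac{\zeta(h)-\zeta((e_j)_{j\in S})}{1+\theta}\right\}=\prod_{j\in S}Z_\theta(\psi_j)^{1/\theta}.$$
If the list misses the true pattern, this number exceeds $2^B$. Minimality of the window gives $|S|-kT\le D+n$, so $X_T\ge2^{\theta B-\mu(D+n)}$. The maximal inequality for the supermartingale $X_d$ gives the second bound. ∎

## III. Analysis of the Computational Effort of the Leaping Decoder

### A. Notation and definitions

An $(n,k,m)$ convolutional code maps inputs $u_t\in\mathbb F_2^k$ to branch labels $\sum_{i=0}^mu_{t-i}G_i$, where $u_t=0$ for $t<0$. The $k\times n$ matrices $G_0,\dots,G_m$ are independent and uniformly distributed. The transmitter encodes $L$ inputs followed by $m$ zero inputs. The decoder will not use its knowledge of these zeros.

A *path* of level $t$ is a sequence of $t$ inputs. Its *error pattern* is the modulo-2 sum of its labels and the hard decisions. A path is *correct* if it is a prefix of the transmitted sequence. Otherwise it *diverges at* $\sigma$, the index of its first wrong input. A *string* $f$ is a pattern on consecutive branches, and $|f|$ is its length in branches.

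Only one property of the ensemble is needed. Suppose a path diverges at $\sigma$ with first input difference $u\ne0$. For $0\le i\le m$, its label on branch $\sigma+i$ differs from the transmitted label by $uG_i$ plus a function of $G_0,\dots,G_{i-1}$. These differences are therefore independent and uniform. Hence, for $1\le|f|\le m$,
$$\mathbb E\big[\#\{\text{paths diverging at }\sigma\text{ with pattern }f\text{ from level }\sigma\text{ on}\}\,\big|\,\boldsymbol\psi\big]\le2^{-(n-k)|f|}. \tag{5}$$

An *operation* is an encoder step, a real arithmetic operation or elementary function evaluation, or a memory access. As in conventional sequential decoding, an encoder step amounts to $O(m)$ bit operations.

Fix $0<\lambda\le1$ with $\lambda<\rho_0+\kappa$. Choose $0<\rho<\rho_0$ and an admissible triple such that $\rho+\theta-\mu>\lambda$. Choose $\epsilon$ small enough for both lemmas, and an integer $J\ge2$ so large that
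$$\alpha\triangleq(J-1)\rho+J\theta-(J+2)\mu>\lambda(J+4). \tag{6}$$
Then choose integers
$$I\ge\frac\alpha\rho,\qquad K_1\ge\frac{\alpha+J\rho+(J+2)\mu}{\epsilon},\qquad K=(2I+1)K_1,\qquad \Delta=2(J+2)K,$$
and an integer $b_0\ge4$ with $2^{-\epsilon}+2^{k-b_0}\le1$. The decoder with $\xi=0$ does not select bits by reliability and is called the *basic* decoder.

### B. Description of the decoder

The decoder is built from finite searches called *probes*. A probe of *order* $b\ge b_0$ from a path $x$ begins by *holding* $x$ with *deficit* $b$. Held paths are treated in the order in which they arise. A held path with deficit $A\le0$ is an *output* and is not extended.

For a held path of level $t$ with $A>0$, each of the $2^k$ successors is examined. Let $f$ be its pattern on branch $t$, and put $A'=A+a_t(f)$.

- *Walk.* If $A'\le Jb$, hold the successor with deficit $A'$.
- *Leap.* Otherwise, take the window from level $t+1$ and its list, with $B=Jb$ and $D=(J+2)b$. Hold, with deficit $(J-1)b$, every continuation of the successor through the window whose pattern on $S$ is in the list.

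No walk or leap is made that would end more than $Kb$ levels beyond $x$.

The decoder keeps a set of paths called *roots* and a stack of pairs $(x,b)$. The *key* of a pair is $\Delta b-\ell(x)$, where $\ell(x)$ is the level of $x$.

> *Step 1.* Make the empty path a root, and put it in the stack with order $b_0$.
>
> *Step 2.* Remove the oldest pair $(x,b)$ of least key. If $Kb>m/2$, declare failure.
>
> *Step 3.* Run the probe of order $b$ from $x$, and insert $(x,b+1)$. Make each output $x'$ that is not yet a root into a root, and insert $(x',b_0)$.
>
> *Step 4.* If some root has level at least $L+m/2$, deliver its first $L$ inputs and stop. Otherwise return to Step 2.

Failure is also declared once $2^{m/(4K)}$ operations have been spent. Steps 2 and 4 keep every probe within the received frame.

It remains to implement the leaps. A probe needs at most $Kb$ windows, each of $O(b)$ bits, and builds each list only once. It does so by running the simplified GDA on the complete binary tree of depth $|S|$ until $2^{Jb}$ leaves have been removed from the GDA's own stack. This is a best-first search with metric $\zeta$, in which ties favor longer paths. Each extended path has a successor of equal metric, so at most $|S|$ extensions are made per leaf.

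The pattern on $S$ of a continuation with inputs $v$ is $z+vG_S$. The vector $z$ depends on the path being continued, but the matrix $G_S$ does not. Compute a parity-check matrix for the row space of $G_S$, and sort the list by syndrome. A leap then computes the syndrome of $z$, looks it up, and enumerates the solutions $v$ for every matching entry. After one Gaussian elimination per window, this takes $O(b^2)$ operations per leap and per solution.

Roots are marked in a stored copy of the explored tree. The integer keys are kept in a linked row of buckets, extended on demand. A probe changes the least key by $O(b)$ and inserts keys within $O(b)$ of its own. Altogether, a probe and its bookkeeping cost at most
$$c\,b^4\left(2^{Jb}+\text{number of held paths}\right) \tag{7}$$
operations.

### C. Analysis of the computational effort

Whether a probe holds a path, and with what deficit, depends only on the values $|\phi_j|$ and on the pattern of that path beyond the root. The rules can therefore be applied to all strings, whether or not they belong to paths of the code. For a starting level $t$ and an order $b$, let $\mathcal V(t,b)$ be the set of held strings and $\mathcal O(t,b)$ the set of output strings. These sets do not depend on the code. In view of (5), define for any set $\mathcal S$ of strings and any string $g$
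$$\|\mathcal S\|_g=\sum_{f:\ |f|\ge1,\ gf\in\mathcal S}2^{-(n-k)|f|}.$$

**Lemma 3.** For all values $|\phi_j|$, all $t$, all $b\ge b_0$ and all $g$,
$$\|\mathcal O(t,b)\|_\emptyset\le2^{-b},\qquad\|\mathcal O(t,b)\|_g\le2^b,\qquad\|\mathcal V(t,b)\|_g\le Kb\,2^{(J+1)b}.$$

*Proof.* The rules read a string deterministically from left to right. Thus each held string $g$ has a unique derivation and a unique deficit $A(g)\le Jb$, and the held strings form a tree. Give $g$ the weight
$$V(g)=2^{-A(g)-(n-k)|g|}.$$
By (3), the children of $g$ obtained by walking have total weight at most $2^{-\epsilon}V(g)$.

At most $2^n$ branch patterns cause a leap. Each has at most $2^{Jb}2^{nT-|S|}\le2^{(n-k)T-2b}$ continuations. The children obtained by leaping therefore have total weight at most
$$2^n\,2^{-2b}\,2^{-(J-1)b}\,2^{-(n-k)(|g|+1)}\le2^{k-b}V(g).$$
By the choice of $b_0$, the children of $g$ weigh no more than $g$. By induction, the same holds for any prefix-free family of descendants of $g$. The outputs form a prefix-free family with nonpositive deficits, and the empty string has weight $2^{-b}$. This proves the first bound.

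Now let $g$ be arbitrary. We claim that every prefix-free family $\mathcal F$ of held strings properly extending $g$ satisfies
$$\sum_{gf\in\mathcal F}2^{-A(gf)-(n-k)|f|}\le2^b. \tag{8}$$
Assume that $\mathcal F$ is nonempty. If $g$ is held, then $A(g)>0$, and the sum is at most $2^{-A(g)}<1$.

Otherwise $g$ ends within a leap. Let the remaining part of the window have $T'\ge1$ branches and reliable set $S'$. Since the window is the shortest run that reaches $D$, we have $|S'|>kT'$. There are thus at most $2^{Jb}2^{nT'-|S'|}\le2^{Jb+(n-k)T'}$ ways to complete the leap, each ending with deficit $(J-1)b$. Applying the weight inequality to each completion proves (8).

Applying (8) to the outputs gives the second bound. Applying it to the held strings of each fixed length, whose deficits are at most $Jb$, gives the third. ∎

**Lemma 4.** Extend $\boldsymbol\psi$ to an infinite i.i.d. sequence. The probability that the true pattern from level $t$ has no prefix in $\mathcal O(t,b)$ is at most $c\,2^{-\alpha b}$.

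*Proof.* Follow the true pattern, ignoring for the moment the limit of $Kb$ levels. It passes through alternating stages of walking and leaping, until its deficit becomes nonpositive or a list misses it. Every stage begins at a stopping time, so Lemmas 1 and 2 apply conditionally on the past.

The first walking stage ends in a leap with probability at most $2^{-\rho(J-1)b}$. Each later one does so with conditional probability at most $2^{-\rho b}$. Consequently:

- One of the first $I$ leaps occurs and misses with probability at most
$$I\,2^{-\rho(J-1)b}\,2^{\mu((J+2)b+n)-\theta Jb}=I\,2^{\mu n}2^{-\alpha b}.$$
- More than $I$ leaps occur with probability at most $2^{-\rho bI}\le2^{-\alpha b}$.
- By the choice of $K_1$, each stage exceeds $K_1b$ branches with probability at most $2^{-\alpha b}$.

If the first two events do not occur and none of the first $2I+1$ stages is too long, the deficit becomes nonpositive within $(2I+1)K_1b=Kb$ branches. ∎

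**Theorem 1 (Complexity of the leaping decoder).** Consider the random $(n,k,m)$ code on the AWGN channel or the BSC, with $0<R<C$. Let $0<\lambda\le1$ and $\lambda<\rho_0+\kappa$. There are $c,\eta>0$ such that, for all $L,m\ge1$, the number $W$ of operations and the probability $P_e$ of error or failure satisfy
$$\mathbb E\,W^\lambda\le c(L+m),\qquad P_e\le c(L+m)2^{-\eta m}.$$
In particular, the average effort is linear if $\rho_0+\kappa>1$. If $\lambda<\rho_0+E_{\rm sp}/(1-R)$, the basic decoder suffices.

*Proof.* Consider first the run without the limit on operations. Let $\beta_t$ be the least $b\ge b_0$ such that the true pattern from level $t$ has a prefix in $\mathcal O(t,b)$. Put
$$H_\tau=\sup_{t\ge\tau}\left(\beta_t-\frac{t-\tau}{\Delta}\right).$$
These variables depend only on $\boldsymbol\psi$. With $z=\lambda(J+4)$, Lemma 4 and (6) give
$$\mathbb E\,2^{zH_\tau}\le\sum_{t\ge\tau}2^{-z(t-\tau)/\Delta}\,\mathbb E\,2^{z\beta_t}\le c. \tag{9}$$

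*Orders that can be selected.* The parent of a root is the root whose probe first produced it. Charge a pair $(x,b)$ to the level $\tau$ of the last correct root in the chain of parents leading to $x$, including $x$ itself. Every pair selected in Step 2 satisfies
$$b\le H_\tau+\frac{\ell(x)-\tau}{\Delta}. \tag{10}$$
To see this, let $t\ge\tau$ be the greatest level of a correct root at the moment of selection. That root has a pair in the stack. Its order is at most $\beta_t$, since otherwise the probe of order $\beta_t$ would already have produced a deeper correct root. Hence $\Delta b-\ell(x)\le\Delta\beta_t-t$, which implies (10).

*Counting incorrect roots.* Call an incorrect root *stale* if it diverges at $\sigma$ and has level at least $\sigma+m/2$. The *regular part* of the run extends up to and including the first probe that produces a stale root. It is the whole run if there is no such probe. Since every probe has $Kb\le m/2$, every incorrect path held in the regular part ends at most $m$ levels after its divergence. Thus (5) applies to all such paths.

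An incorrect root charged to $\tau$ is obtained from the correct root of level $\tau$ by probes of some orders $\mathbf b=(b_1,\dots,b_r)$, with $r\ge1$. Write $s(\mathbf b)=b_1+\dots+b_r$. Then $b_1\le H_\tau$ by (10), and the level of the root is at most $\tau+Ks(\mathbf b)$. It diverges within the first probe, at one of at most $Kb_1$ levels $\sigma$.

Apply the second bound of Lemma 3 to the first probe, with $g$ the true pattern between levels $\tau$ and $\sigma$. Apply the first bound to each of the other probes. By (5), the expected number of such roots in the regular part, given $\boldsymbol\psi$, is at most
$$N(\mathbf b)=Kb_12^{b_1}\prod_{i=2}^r2^{-b_i}.$$
Since $b_0\ge4$, we have $\sum_{b\ge b_0}2^{-b/2}<1$. Summing over $r$ and over all $\mathbf b$ with $b_1\le H_\tau$ therefore gives
$$\sum_{\mathbf b}N(\mathbf b)\,2^{s(\mathbf b)/2}\le c\,2^{2H_\tau}. \tag{11}$$

*Effort.* Let $W_\tau$ be the cost of the probes charged to $\tau$ in the regular part. A probe of order $b$ from the correct root holds at most $Kb+1$ correct paths. By (5) and Lemma 3, it holds on average at most $(Kb)^22^{(J+1)b}$ incorrect ones. By (7), its expected cost given $\boldsymbol\psi$ is at most $c\,2^{(J+2)b}$.

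For incorrect roots, append one held string to the concatenations counted by $N(\mathbf b)$. Lemma 3 shows that this multiplies the count by at most $1+Kb\,2^{(J+1)b}$. The probes of order $b$ from all roots of type $\mathbf b$ thus have conditional expected cost at most $c\,2^{(J+2)b}N(\mathbf b)$.

By (10), only orders $b\le H_\tau$ occur in the first case, and only orders $b\le H_\tau+Ks(\mathbf b)/\Delta$ in the second. Since $(J+2)K/\Delta=1/2$, summing over $b$ and using (11) yields
$$\mathbb E[W_\tau\mid\boldsymbol\psi]\le c\,2^{(J+2)H_\tau}\Big(1+\sum_{\mathbf b}N(\mathbf b)2^{s(\mathbf b)/2}\Big)\le c\,2^{(J+4)H_\tau}.$$
Jensen's inequality and (9) now give
$$\mathbb E\,W_\tau^\lambda\le c. \tag{12}$$

*Errors and failures.* Put $\eta=\lambda/(4K)$. There are at most $L+m$ values of $\tau$, and three events must be bounded.

First, a wrong decision requires a stale root, and a stale root has $Ks(\mathbf b)\ge m/2$. By (11), the conditional probability that the regular part produces one charged to $\tau$ is at most $c\,2^{2H_\tau-m/(4K)}$. Using $\min\{1,x\}\le x^\lambda$ and (9),
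$$\Pr\{\text{a stale root is produced}\}\le c(L+m)2^{-\eta m}. \tag{13}$$

Second, suppose Step 2 declares failure while no stale root exists. The selected pair has $b>m/(2K)$. It also has $\ell(x)-\tau\le m$, because for an incorrect $x$ both $\sigma-\tau$ and $\ell(x)-\sigma$ are at most $m/2$. Since $\Delta\ge4K$, inequality (10) gives $H_\tau>m/(4K)$. By (9), this happens for some $\tau$ with probability at most $c(L+m)2^{-\eta m}$.

Third, by (12) and the subadditivity of $x^\lambda$, the cost of the regular part reaches $2^{m/(4K)}$ with probability at most $c(L+m)2^{-\eta m}$. This proves the bound on $P_e$.

Finally, restore the limit on operations. Then
$$W^\lambda\le c+\sum_\tau W_\tau^\lambda+2^{\eta m}\,\mathbf 1\{\text{a stale root is produced}\},$$
and (12) and (13) complete the proof. ∎

For a uniformly distributed message, Markov's inequality transfers both bounds to all but a fraction $\delta$ of the individual codes, with $2c/\delta$ in place of $c$.

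### D. Numerical results

Proposition 1 in the Appendix shows that (2) always holds on an interval of rates above $R_0$. Table I illustrates the size of the gain. Each row gives a value $\rho<\rho_0$ and an admissible triple with $\rho+\theta-\mu>1$. The entries come from numerical evaluation of $E_0$ and (4), and no proof depends on them. Here $\gamma_b=\gamma/R$.

**Table I. Operating points beyond the cutoff rate**

| Channel | $R$ | Point where $R_0=R$ | Operating point | $\rho$ | $\theta$ | $\mu$ | $\xi$ |
|---|---|---|---|---|---|---|---|
| AWGN | 1/2 | $\gamma_b=2.46$ dB | $\gamma_b=2.33$ dB | 0.92 | 0.45 | 0.36 | 1.4 |
| BSC | 1/2 | $p=0.0449$ | $p=0.048$ | 0.92 | 0.40 | 0.315 | 0 |
| BSC | 3/4 | $p=0.0090$ | $p=0.011$ | 0.87 | 0.40 | 0.26 | 0 |
| BSC | 7/8 | $p=0.0021$ | $p=0.003$ | 0.825 | 0.40 | 0.22 | 0 |

The gain is small at these rates, but it changes the order of magnitude as $R\to1$. On the BSC, the cutoff rate permits only $p=O((1-R)^2)$, while capacity permits $p=(1-R)^{1+o(1)}$. The leaping decoder tolerates $p=(1-R)^{3/2+o(1)}$, which closes half of this gap on a logarithmic scale.

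## IV. Analysis of the Computational Effort of Causal Decoders

### A. Notation and definitions

Consider any binary tree code, linear or not, with $k$ input bits and $n$ code bits per branch. The first $L$ inputs are independent and uniform. A decoder *visits* paths, and each visit costs at least one operation.

The decoder is *causal* if, for each $t$, its visits at level $t$ form an initial segment of a sequence determined by the code and the first $t$ received branches. This is the property used in [1], [6]. It has *reach* $\omega$ at $M$ if every nonempty path visited in its first $M$ operations properly extends an earlier visited path by at most $\omega\log_2M$ code bits. A conventional sequential decoder, or one with leaps of bounded length, has every positive reach once $M$ is large.

The leaping decoder is causal when its held paths are regarded as the visits. Within a probe, the held paths of level at most $t$, and their order, depend only on the first $t$ branches. Moreover, pairs of level below $t$ are created only by probes from such pairs, and their relative order of selection is unaffected by deeper pairs.

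Within $M$ operations, the basic decoder can build only lists with $2^{Jb}\le M$. Its leaps therefore span at most
$$2n+\frac{1+2/J}{1-R}\log_2M \tag{14}$$
code bits.

### B. Lower bound on the computational effort

**Theorem 2 (Complexity of causal decoders).** On the AWGN channel or the BSC, let $0<R<C$ and $\omega,\delta>0$. There is a constant $c_1$ such that the following holds for all sufficiently large $M$, with $\ell=\lceil c_1\log_2M\rceil$. For every tree code with $L\ge\ell$, and every causal decoder of reach $\omega$ at $M$, the probability that the first $M$ operations visit no path whose first $\ell$ inputs are correct is at least
$$M^{-\rho_0-\omega E_{\rm sp}-\delta}.$$

*Proof.* For $\vartheta>0$, let $Q_\vartheta$ be the law of $\psi$ tilted by the density $Z_\vartheta/\mathbb EZ_\vartheta$, and put
$$i_\vartheta(\psi)=\log_2\left(1+e^{-\psi/(1+\vartheta)}\right).$$
Under $Q_\vartheta$, the odds of $-x$ against $x$ are $e^{-x}e^{\vartheta x/(1+\vartheta)}=e^{-x/(1+\vartheta)}$. Hence $2^{-i_\vartheta(\psi)}$ is the conditional probability of the sign of $\psi$ given $|\psi|$. In particular, $\partial i_\vartheta/\partial\vartheta$ has mean zero under $Q_\vartheta$. Differentiating $\log_2\mathbb EZ_\vartheta=\vartheta-E_0(\vartheta)$ then gives
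$$\mathbb E_{Q_\vartheta}i_\vartheta=1-E_0'(\vartheta),\qquad \mathbb E_{Q_\vartheta}\log_2\frac{Z_\vartheta}{\mathbb EZ_\vartheta}=E_0(\vartheta)-\vartheta E_0'(\vartheta). \tag{15}$$

Let $\theta$ attain $E_{\rm sp}$, so that $E_0'(\theta)=R$. By strict concavity, $v=R-E_0'(\rho_0)$ is positive. For a small $\delta'>0$, put
$$B=\log_2M,\qquad t_0=\left\lceil\frac{(1+2\delta')B}{nv}\right\rceil,\qquad T=\left\lceil\frac{\omega B}{n}\right\rceil.$$
Choose $c_1$ so that $t_0+T\le\ell$. Let $Q$ use the law $Q_{\rho_0}$ on the first $t_0$ branches and $Q_\theta$ on the next $T$, leaving the message uniform.

For $t\le t_0+T$, let $Y_t$ be the sum of the corresponding values $i_\vartheta(\psi_j)$ over the first $t$ branches, minus $(n-k)t$. By (15), $Y_t$ has $Q$-mean $nt_0v\ge(1+2\delta')B$ for every $t\in[t_0,t_0+T]$. Its variance is $O(B)$. Kolmogorov's inequality shows that $Y_t\ge(1+\delta')B$ throughout this range with $Q$-probability tending to one.

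By causality, the paths visited at level $t$ within $M$ operations lie in a set $\mathcal L_t$ of at most $M$ paths, determined by the first $t$ received branches. Condition on the values $|\phi_j|$. A pair consisting of $t$ transmitted inputs and $nt$ hard decisions has $Q$-probability $2^{-nt-Y_t}$. At most $2^{nt}M$ such pairs have their path in $\mathcal L_t$. Therefore
$$Q\{\text{the correct path is in }\mathcal L_t,\ Y_t\ge(1+\delta')B\}\le2^{-\delta'B}.$$
Let $\mathcal A$ be the event that no set $\mathcal L_t$ with $t_0\le t\le t_0+T$ contains the correct path. A union bound gives $Q(\mathcal A)\to1$, uniformly over codes and decoders.

By (15) and the law of large numbers, the base-2 logarithm of the density of $Q$ with respect to the true law is at most $nt_0\rho_0v+nTE_{\rm sp}+\delta'B$, with $Q$-probability tending to one. Hence, for small $\delta'$ and large $M$,
$$\Pr(\mathcal A)\ge\tfrac12\,2^{-nt_0\rho_0v-nTE_{\rm sp}-\delta'B}\ge M^{-\rho_0-\omega E_{\rm sp}-\delta}.$$
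By the reach condition, a visited path whose first $\ell$ inputs are correct has a visited correct prefix at some level in $[t_0,t_0+T]$. This is impossible on $\mathcal A$. ∎

Two consequences follow. First, suppose that $\nu=\rho_0+\omega E_{\rm sp}+\delta<1$. Consider causal decoders that have reach $\omega$ for all $M$ beyond a fixed value and read their decision from a visited path. Suppose that $L\ge m$ and $P_e\le2^{-\eta m}$. Take $M=\lceil2^{\eta'm}\rceil$ with $0<\eta'<\min\{\eta,1/c_1\}$. For large $m$,
$$\mathbb EW\ge M(M^{-\nu}-P_e)\ge\tfrac12M^{1-\nu},$$
which is exponential in $m$. Letting $\omega\downarrow0$ shows that leaps of bounded length cannot give the linear effort of Theorem 1 above $R_0$. Letting $\omega\downarrow1/(1-R)$ shows that leaps of $(1+o(1))(\log_2M)/(1-R)$ bits cannot give it when the inequality in (2) is strictly reversed.

Second, the analysis of the basic decoder is tight. Until a correct root of level at least $\ell$ appears, all probes are charged to levels below $\ell$. If there is neither a stale root nor a failure, a correct root of level at least $L-m/2$ does appear. For fixed $M$ and $L=m\to\infty$, inequality (12) therefore bounds the probability in Theorem 2 by $c\,\ell M^{-\lambda}+o(1)$. By (14), the tail exponent lies between $\lambda$ and $\rho_0+(1+2/J)E_{\rm sp}/(1-R)$. Whenever $\rho_0+E_{\rm sp}/(1-R)\le1$, both ends can be brought arbitrarily close to this value.

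## V. Conclusions

For random time-invariant convolutional codes on the AWGN channel and the BSC, linear average decoding effort is possible beyond the cutoff rate. The reason is that a list of error patterns is independent of the encoder state, so its cost can be shared by all paths that survive a burst. Leaps of logarithmic length then raise the relevant exponent from $\rho_0$ to $\rho_0+E_{\rm sp}/(1-R)$. On the AWGN channel, selecting bits by reliability strictly improves the resulting condition for linear effort.

The result has several limits. The decoder is not maximum-likelihood, and neither $\eta$ nor the large constant $c$ has been optimized. No simulation is reported, and no advantage at practical lengths is claimed. Moments above the first are not treated. Theorem 2 does not show that $\kappa$ is optimal, nor does it exclude other ways of making longer leaps at the same cost. The largest rate at which these codes can be decoded with linear average effort remains open.

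## Appendix

**Proposition 1.** Let $0<R<C$.

(a) On either channel, the set of pairs (channel parameter, $R$) satisfying (2) is open and contains every pair with $R=R_0$.

(b) On the AWGN channel, $\kappa>E_{\rm sp}/(1-R)$.

(c) On the AWGN channel with $\gamma$ sufficiently large, (2) holds whenever $1-R\ge5.1(1-C)$. In contrast, $(1-R_0)/(1-C)\sim2\sqrt{\gamma/\pi}$ as $\gamma\to\infty$.

(d) On the BSC, for every $a>3/2$, condition (2) holds if $p\le(1-R)^a$ and $R$ is sufficiently close to one.

*Proof.* (a) Condition (2) holds exactly when there are $\rho,\theta>0$ with
$$E_0(\rho)>\rho R\qquad\text{and}\qquad\rho+\frac{E_0(\theta)-\theta R}{1-R}>1.$$
These are strict inequalities between continuous functions. At $R=R_0$, we have $\rho_0=1$ and $E_{\rm sp}>0$.

(b) Let $\theta$ attain $E_{\rm sp}$, and put $\mu=[\theta-E_0(\theta)]/(1-R)$. Then $\theta-\mu=E_{\rm sp}/(1-R)>0$, and the two sides of (4) are equal at $\xi=0$. Since $Z_\theta(0)=2^\theta>2^\mu$ and $\psi$ has positive density near zero, a small $\xi>0$ strictly decreases the left side. We can then decrease $\mu$ slightly and keep the strict inequality.

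(c) The density of $\psi$ is $w\,e^{x/2-x^2/(16\gamma)}$, where $w=e^{-\gamma}/\sqrt{16\pi\gamma}$. For $0<\theta<1$, integration by parts and the substitution $u=e^{-x/(1+\theta)}$ give
$$\mathbb EZ_\theta-1\le w\int_{-\infty}^\infty e^{x/2}[Z_\theta(x)-1]\,dx=2\theta w\int_0^\infty u^{-(1+\theta)/2}(1+u)^{\theta-1}du<\frac{8\theta w}{1-\theta}.$$
The last step uses $1+u>\max\{1,u\}$. Hence
$$1-\frac{E_0(\theta)}\theta<\frac{8w}{(1-\theta)\ln2}.$$
Suppose that $1-R\ge32w/\ln2$. The choice $\theta=3/4$ gives $\rho_0>3/4$, and the choice $\theta=1/2$ gives $E_{\rm sp}>(1-R)/4$. Thus (2) holds.

By monotone convergence,
$$(1-C)\ln2=\mathbb E\ln(1+e^{-\psi})\sim w\int_{-\infty}^\infty e^{x/2}\ln(1+e^{-x})\,dx=2\pi w.$$
The first assertion follows from $32/(2\pi)<5.1$. The second follows from $(1-R_0)\ln2=\ln(1+e^{-\gamma})\sim e^{-\gamma}$.

(d) Fix $1/2<\theta<a-1$, and put $s=1/(1+\theta)$. As $R\to1$,
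$$\theta-E_0(\theta)=(1+\theta)\log_2\big(p^s+(1-p)^s\big)\le\frac{(1+\theta)p^s}{\ln2}=o(1-R).$$
Hence $\rho_0>\theta$ and $E_{\rm sp}/(1-R)\ge\theta-o(1)$. Their sum eventually exceeds one. ∎
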